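\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{The degree of Markov subbases for three-way tables with positive bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rapallo and Yoshida proved that moves of degree two connect two-way tables with
given margins whenever all cell bounds are positive. We determine how much of
this survives when a third factor is added. Consider $I\times J\times K$ tables
under complete independence, with $K$ fixed and $n=\min\{I,J\}\ge2$. We show
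that the least degree of moves sufficient to connect every fiber with positive
bounds is $2$ for $K\le2$, is $\Theta(n)$ for $K=3$, and is $\Theta(n^{K-1})$
for $K\ge4$. The Universal Markov basis has degree $\Theta(n^K)$, so from four
layers on positivity saves only a factor of order $n$. The lower bound for
$K\ge4$ uses cell bounds of order $n^{K-2}$ or larger. We also show that, for
positive bounds and integer margins, a real solution guarantees an integer one
for all $I,J$ exactly when $K\le3$.

{\bf keywords}: Bounded tables, Markov subbasis, Graver basis, Borsuk--Ulam
theorem
\end{abstract}

\section{Introduction}

Exact tests for contingency tables are often carried out by a random walk on a
fiber, the set of tables with the observed sufficient statistic \cite{DS}. If
the cell counts have upper bounds, the usual Markov basis may fail to connect
the fiber. The Universal Markov basis, obtained by Lawrence lifting, always
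works \cite{RR}, but its moves are numerous and large. Rapallo and Yoshida
\cite[Theorem 3]{RY} showed that for two-way tables under independence it is
not needed when all bounds are positive: the basic $2\times2$ moves suffice.
For bounds equal to one this is Ryser's theorem \cite{Ry}.

In this paper we ask how far that result extends to $I\times J\times K$ tables
with fixed one-way margins. The bounded fibers are then the reference sets of
logistic regression with three categorical factors and no interactions. The
bound on a cell is its number of trials, and positivity says that every
combination of levels has been tried. The theorem of \cite{RY} is the case
$K=1$.

The closest earlier work is by Hara and Takemura \cite[Section 3.2]{HT}, who
studied this model with all bounds equal to one. They found a
$3\times3\times3$ fiber which needs a move of degree three, and left the
general structure open. For the same zero-one tables, Liu \cite{Liu} showed
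that a real solution does not guarantee an integer one in formats
$5\times6\times6$ and larger. We know of no earlier result on how the necessary
degree grows for positive bounds.

We find the order of growth for every fixed $K$. With $n=\min\{I,J\}\ge2$, the
degrees needed are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $K=1$ & $K=2$ & $K=3$ & $K\ge4$\\ \hline
No bounds & $2$ & $2$ & $2$ & $2$\\
Arbitrary positive bounds & $2$ & $2$ & $\Theta(n)$ & $\Theta(n^{K-1})$\\
Universal Markov basis & $n$ & $\Theta(n^2)$ & $\Theta(n^3)$ & $\Theta(n^K)$
\end{tabular}
\end{center}
The first row is classical and the last is routine (Example \ref{ex:univ}).
Our contribution is the middle row for $K\ge2$. Theorems \ref{th:lower} and
\ref{th:upper} give the case $K\ge4$, Theorem \ref{th:two} gives $K=2$, and
Theorem \ref{th:three} gives $K=3$. The exponent jumps from $1$ to $3$. This is
because with three layers the layer sums vary in a plane, where certain curves
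are forced to meet.

Several ideas are borrowed. Liu \cite{Liu} already used faces with a block
structure, and inequalities on the sums over the third factor. Our use of the
Steinitz lemma follows \cite{EW}. The planar argument is in the spirit of
Hopf's chord theorem \cite{Ho}. The upper bound for $K\ge4$ rests on rounding a
fractional zero-one matrix with bounded error in finitely many linear
functions. Necklace splitting has been used to round matchings in \cite{GRSZ},
and Hogan, Scott and Tsarev \cite{HST} obtain a bounded error in this way for
perfect matchings of $K_{n,n}$. We need to keep arbitrary margins exactly,
which takes a further argument.

Section \ref{sec:def} fixes notation and reduces the problem to two-way tables.
Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:small}
treats two and three layers, and Section \ref{sec:upper} proves the general
upper bound. We close with an open problem on zero-one tables.

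\section{Bounded three-way tables and their projections}\label{sec:def}

The cells $(i,j,k)$ are grouped into $I$ rows, $J$ columns and $K$ layers,
the layers being numbered $0,\dots,K-1$. The $K$ cells with given $(i,j)$ form a
\emph{line}. We assume $n=\min\{I,J\}\ge2$. Implied constants depend only on
$K$, and $\|\cdot\|$ is the $\ell_1$ norm.

Let $b=(b_{ijk})$ be an array of positive integers. A \emph{fiber} $\F$ is the
set of integer tables $0\le x\le b$ with prescribed row, column and layer sums.
We write $w(x)$ for the vector of layer sums of an array $x$, and $s$ for the
prescribed one. A \emph{move} is an integer array $g$ whose row, column and
layer sums vanish. Its \emph{degree} is $\|g\|/2$. A set of moves is a
\emph{Markov subbasis} for $\F$ if any two tables of $\F$ are joined by a
sequence of these moves which stays in $\F$.

\begin{definition}
$D(I,J,K)$ is the least $d$ such that the moves of degree at most $d$ form a
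Markov subbasis for every fiber with positive bounds.
\end{definition}

There are no moves of degree one, so $D(I,J,K)\ge2$. A sum of arrays is
\emph{conformal} if there is no cancellation in any cell. A nonzero move is
\emph{primitive} if it is not a conformal sum of two nonzero moves. The
Universal Markov basis computed by Lawrence lifting is the set of primitive
moves, also called the Graver basis \cite[Chapter 7]{St}.

In a two-way array we read $+1$ at $(i,j)$ as an arc $i\to j$, and $-1$ as an
arc $j\to i$. A \emph{loop} is the array of a simple directed cycle of length at
least four. Its length is at most $2n$. Every integer two-way array with zero
margins is a conformal sum of loops.

This gives a short proof of the theorem of \cite{RY}, which we use below. A
chord splits an applicable loop of length at least six into two shorter loops.
Since the bound on the chord is positive, they can be applied in one of the two
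orders.

Let $\pi x=(x_{ij+})$ be the two-way table of line sums, and put $\Y=\pi\F$. For
a set $S$ of layers let
\[
f_S(y)=\sum_{i,j}\min\Bigl\{y_{ij},\sum_{k\in S}b_{ijk}\Bigr\},\qquad
s(S)=\sum_{k\in S}s_k .
\]
If $x$ is any real array with $0\le x\le b$, its total over the layers in $S$ is
at most $f_S(\pi x)$.

\begin{proposition}\label{pr:proj}
\begin{enumerate}
\item[(a)] A nonnegative integer table $y$ with the prescribed row and column
sums lies in $\Y$ if and only if $f_S(y)\ge s(S)$ for all $S$.
\item[(b)] Tables of $\F$ with the same projection are connected by moves of
degree two.
\item[(c)] Suppose that for all $y,y'\in\Y$ with $\|y-y'\|>\Delta$ some
$y''\in\Y$ is at distance less than $\|y-y'\|$ from both. Then moves of degree
at most $\max\{2,K\Delta/2\}$ connect $\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
The tables over $y$ are the bounded $IJ\times K$ tables with margins $y$ and
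$s$. Hence (a) is the max-flow min-cut theorem, and (b) is the theorem of
\cite{RY}.

In (c), induction shows that $\Y$ is connected by steps of norm at most
$\Delta$. Let $y,y'$ be such a step and let $x,x'\in\F$ lie over $y,y'$. View
$x'-x$ as a flow between lines and layers. It is a conformal sum of cycles and
of $\|y'-y\|/2$ simple paths, each with at most $2K$ edges. Adding only the
paths to $x$ gives a table of $\F$ over $y'$ within distance $K\Delta$ of $x$.
Now use (b).
\end{proof}

We will often decompose the difference $g=x'-x$ of two tables of $\F$. A
\emph{lifted loop} is obtained from a loop by placing each nonzero entry in one
cell of its line. First remove terms $e_{ijk}-e_{ijl}$ conformally from $g$
until no line has entries of both signs. Then decompose $\pi g$ conformally
into loops. We get a conformal sum
\begin{equation}\label{eq:dec}
g=\gamma_1+\dots+\gamma_N
\end{equation}
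of such two-cell terms and lifted loops. The vectors $w_t=w(\gamma_t)$ lie in
$W=\{v\in\R^K:\sum_kv_k=0\}$, add up to zero, and satisfy $\|w_t\|_\infty\le n$.
For $\lambda\in[0,1]^N$ the array $x(\lambda)=x+\sum_t\lambda_t\gamma_t$ respects
the bounds and the row and column sums, and
\begin{equation}\label{eq:dist}
\begin{split}
\|\pi x(\lambda)-\pi x\|&=\sum_t\lambda_t\|\pi\gamma_t\|,\\
\|\pi x(\lambda)-\pi x'\|&=\sum_t(1-\lambda_t)\|\pi\gamma_t\|.
\end{split}
\end{equation}

We also recall the Steinitz lemma \cite{GS}: in a $d$-dimensional normed space,
vectors of norm at most one with sum zero can be ordered so that all partial
sums have norm at most $d$.

\begin{example}\label{ex:univ}
The Universal Markov basis has degree $\Theta(n^K)$. For $K=1$ it consists of
the loops, so let $K\ge2$. If $g$ is primitive, the $N$ partial sums of the
$w_t$ are distinct in any order. The Steinitz lemma then gives
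$N\le(2Kn+1)^{K-1}$, and the degree of $g$ is at most $nN$.

Conversely, for an integer $t\ge1$ the numbers
\begin{equation}\label{eq:coprime}
t_r=(r+1)\,K!\,t+1,\qquad r=0,\dots,K-1,
\end{equation}
are pairwise coprime, since a common prime factor would divide $K!\,t$. On
disjoint sets of $O(t)$ rows and columns, take $K$ lifted loops with layer sums
$t_0\sum_{r\ge1}(e_r-e_0)$ and $t_r(e_r-e_0)$, $1\le r\le K-1$. The moves
supported on their cells are the multiples of one primitive move, which uses
the first loop $t_1\cdots t_{K-1}$ times. Its degree is at least $t^K$.
\end{example}

\section{Fibers that need moves of large degree}\label{sec:lower}

Even with positive bounds, the margins can freeze cells. Give real
\emph{potentials} $\alpha_i,\beta_j,c_k$ to the rows, columns and layers, and
call the cell $(i,j,k)$ \emph{tight} if $\beta_j-\alpha_i=c_k$.

\begin{proposition}\label{pr:face}
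Let $g$ be a move supported on tight cells, and let $b\ge|g|$. Then some fiber
contains two tables $x$ and $x+g$, and all its tables agree on the cells which
are not tight.
\end{proposition}

\begin{proof}
Put $\sigma_{ijk}=\beta_j-\alpha_i-c_k$. Let $x=b$ where $\sigma<0$, let $x=0$
where $\sigma>0$, and let $x=\max\{-g,0\}$ on tight cells. Then $x$ minimizes
$\sum\sigma_{ijk}x_{ijk}$ among all arrays between $0$ and $b$. This sum depends
only on the margins, so every table in the fiber of $x$ is a minimizer too.
\end{proof}

Rows, columns and layers which a construction does not use will be given generic
potentials, so that they contain no tight cells.

\begin{example}\label{ex:three}
Let $K=3$, $M=\lfloor n/2\rfloor$ and $(c_0,c_1,c_2)=(0,1,M)$. Take a block of
rows with potentials $0,\dots,M-1$ and columns with potentials $1,\dots,M$, and
name them by their potentials. If $z$ is an integer array on the tight cells of
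the block with zero row and column sums, then $w(z)\in W$ and $c\cdot w(z)=0$.
So $w(z)$ is an integer multiple of $(1-M,M,-1)$. This vector is attained by
\[
\gamma=\sum_{a=0}^{M-1}e_{a,a+1,1}-\sum_{a=1}^{M-1}e_{a,a,0}-e_{0,M,2}.
\]
Add a second copy of the block with row and column potentials shifted by $1/2$,
and let $\gamma'$ be the copy of $\gamma$. In the fiber given by Proposition
\ref{pr:face} for $g=\gamma-\gamma'$, every path from $x$ to $x+g$ contains a move
which changes the layer sums of both blocks. Such a move has degree at least
$2M$. Thus $D(I,J,3)\ge n-1$, and this holds already for bounds equal to one.
\end{example}

With a fourth layer much more is possible.

\begin{theorem}\label{th:lower}
For each $K\ge4$ there is $a_K>0$ with the following property. If $n$ is large
enough and all bounds are at least $n^{K-2}$, then some fiber is not connected
by the moves of degree less than $a_Kn^{K-1}$. In particular
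$D(I,J,K)=\Omega(n^{K-1})$.
\end{theorem}

For the proof we build blocks whose layer sums can change only in long steps.
Let $\eps_1,\dots,\eps_{K-1}$ be the standard basis of $\Z^{K-1}$, put $\eps_0=0$,
and record the sums of layers $1,\dots,K-1$ as
$\omega(z)=\sum z_{ijk}\eps_k$. Define a linear form by $c(\eps_k)=61^{k-1}$ for
$k\ge1$, and give layer $k$ the potential $c_k=c(\eps_k)$. The lattice
$L=\Z^{K-1}\cap\ker c$ has the basis
\[
v_r=61\eps_r-\eps_{r+1},\qquad r=1,\dots,K-2 .
\]
Put $v_0=v_1+\dots+v_{K-2}$.

\begin{proposition}\label{pr:block}
Let $K\ge4$, let $V\in\{v_0,\dots,v_{K-2}\}$ and let $t\ge1$ be an integer. There
is a block of $O(t)$ rows and columns with integer potentials such that:
\begin{enumerate}
\item[(a)] some lifted loop $\gamma$ on its tight cells has $\omega(\gamma)=tV$;
\item[(b)] every integer array $z$ on its tight cells with zero row and column
sums has $\omega(z)\in\Z\,tV$.
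\end{enumerate}
\end{proposition}

\begin{proof}
Let $u=61\eps_{K-1}$, and let $|X|$ be the maximum norm of $X\in\R^{K-1}$ in the
basis $v_1,\dots,v_{K-2},u$. If $X$ has coordinates $\xi_r$ in this basis, its
standard coordinates are $61\xi_r-\xi_{r-1}$, with $\xi_0=0$. Hence
$|X|\le\|X\|_\infty/60$.

Since $K\ge4$, we can choose $r\in\{1,\dots,K-2\}$ with $v_r\ne V$. Put
$o=v_r/2$. Every point of $o+\R V$ has $|\cdot|$-distance at least $1/4$ from
$L$. Indeed, if $V\ne v_0$ one of its coordinates equals $1/2$, and if $V=v_0$
two of its coordinates differ by $1/2$.

Let $\Gamma$ be the polygonal path through
\[
0,\qquad tV+tu,\qquad tV+tu+o,\qquad tV+o,\qquad tV .
\]
We claim that for $X,X'\in\Gamma$ and $Z\in L$,
\begin{equation}\label{eq:avoid}
|X-X'-Z|\le 1/20\quad\Longrightarrow\quad Z\in\{0,tV,-tV\}.
\end{equation}
Write $X=\theta V+\kappa o+\zeta u$ in the evident way, with $0\le\kappa\le1$, and
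similarly for $X'$. The hypothesis gives $|\zeta-\zeta'|\le1/20$. If both points
lie on the last three segments, then $\theta=\theta'$, so $|Z|<1$ and $Z=0$.
Otherwise we may assume that $X$ is on the first segment.
\begin{itemize}
\item If $X'$ is on the first or second segment, then
$\theta-\theta'=\zeta-\zeta'$. So $|Z|\le1/2+1/10$ and $Z=0$.
\item If $X'$ is on the third segment, then $-Z$ is within $1/20$ of $o+\R V$,
which is impossible.
\item If $X'$ is on the fourth segment, then $\theta\le1/20$ and $\theta'=t$. So
$|Z+tV|<1$ and $Z=-tV$.
\end{itemize}
This proves \eqref{eq:avoid}.

Follow $\Gamma$ and round its standard coordinates down, changing one coordinate
at a time. We get lattice points $P_0=0,P_1,\dots,P_\ell=tV$ with $\ell=O(t)$.
The steps are of the form $\pm\eps_k$, and each point is within
$\|\cdot\|_\infty$-distance one of $\Gamma$. Let $Q_i$ be the coordinatewise
maximum of $P_i$ and $P_{i+1}$. Then $Q_i-P_i=\eps_{k_i}$ and
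$Q_i-P_{i+1}=\eps_{l_i}$ for some layers $k_i,l_i$.

For $0\le i<\ell$ give row $i$ the potential $c(P_i)$ and column $i$ the potential
$c(Q_i)$. Read row indices modulo $\ell$, which is consistent because $c(tV)=0$.
Then $\gamma=\sum_i(e_{i,i,k_i}-e_{i+1,i,l_i})$ satisfies (a).

If $(i,j,k)$ is tight, then $Z_{ijk}=Q_j-P_i-\eps_k$ lies in $L$. It is within
$\|\cdot\|_\infty$-distance $3$, hence $|\cdot|$-distance $1/20$, of a difference of
two points of $\Gamma$. So $Z_{ijk}\in\Z\,tV$ by \eqref{eq:avoid}. When the row and
column sums of $z$ vanish we have $\omega(z)=-\sum z_{ijk}Z_{ijk}$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $t_0,\dots,t_{K-2}$ from \eqref{eq:coprime}. For $r=0,\dots,K-2$ take the
block of Proposition \ref{pr:block} for $v_r$ and $t_r$, with its loop $\gamma_r$.
Add $r/K$ to its row and column potentials, so that no tight cell joins two
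blocks. The blocks fit in the table for some $t=\Omega(n)$, and then $t_r\le n$
for all $r$. With $T=t_1\cdots t_{K-2}$, the array
\[
g=T\gamma_0-\sum_{r=1}^{K-2}\frac{Tt_0}{t_r}\,\gamma_r
\]
is a move whose entries have absolute value at most $n^{K-2}$. Consider the
fiber given by Proposition \ref{pr:face}.

A move between two of its tables is supported on tight cells. Its restriction
to block $r$ therefore has $\omega=\mu_rt_rv_r$ for an integer $\mu_r$. These
vectors add up to zero, so $\mu_0t_0+\mu_rt_r=0$ for $r\ge1$. By coprimality,
$T$ divides $\mu_0$. Every path from $x$ to $x+g$ contains a move with
$\mu_0\ne0$. The entries of that move in layer $1$ of block $0$ add up to
$61\mu_0t_0$, so its degree is at least $Tt_0\ge t^{K-1}$.
\end{proof}

\section{Markov subbases for two and three layers}\label{sec:small}

By the example of \cite{HT}, degree two is not enough for $3\times3\times3$
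tables. With two layers, however, the theorem of \cite{RY} extends unchanged.

\begin{theorem}\label{th:two}
$D(I,J,2)=2$.
\end{theorem}

Let $K=2$, and let $y$ be an integer table with $0\le y\le\pi b$. An entry is
\emph{interior} if $0<y_{ij}<b_{ij+}$. An arc is \emph{available} at $y$ if
applying it keeps the entry in $[0,b_{ij+}]$. Its \emph{$k$-gain} is the resulting
change, $+1$ or $-1$, of the concave function
\[
\Phi_k(y)=\sum_{i,j}\min\{y_{ij},\,2b_{ijk}-y_{ij}\}=2f_{\{k\}}(y)-y_{++}.
\]
Gains are added along paths and loops. At an entry which is not interior
exactly one arc is available. Because the bounds are positive, both of its gains
are $+1$.

\begin{proposition}\label{pr:gain}
If a loop $\gamma$ is available at $y$ and has nonnegative $k$-gain, the same is
true of some loop of length four whose vertices lie on $\gamma$ in the same
cyclic order.
\end{proposition}

\begin{proof}
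It suffices to shorten a loop of length at least six. A subpath of three arcs
from $p$ to $q$ offers two candidates: close it with the arc $q\to p$, or replace
it in $\gamma$ by the arc $p\to q$. At least one candidate is available. If all
arcs of $\gamma$ have gain $+1$, that candidate has positive gain.

Otherwise both signs occur, and we choose a subpath of gain $G=\pm1$. If the
entry joining $p$ and $q$ is not interior, its available arc has gain $+1$, and
the corresponding candidate works. If the entry is interior, take the first
candidate when $G=1$ and the second when $G=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
We first connect $\Y$ by loops of length four. Let $\mathrm{cost}(h)$ be the
minimum of $\sum(\text{length}-2)$ over all ways of writing $h$ as a sum of
closed directed walks. An optimal representation of least total length is a
conformal sum of loops. Indeed, splitting a walk at a repeated vertex lowers the
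cost, while dropping a walk of length two, or merging two walks along opposite
arcs, keeps the cost and lowers the length.

Put $d_k(y)=2(f_{\{k\}}(y)-s_k)$, which differs from $\Phi_k(y)$ by a constant on
tables with the prescribed margins. On these tables
\begin{equation}\label{eq:slack}
d_0(y)+d_1(y)=2\sum_{i,j}\min\{y_{ij},\,b_{ij0},\,b_{ij1},\,b_{ij+}-y_{ij}\},
\end{equation}
which is at least twice the number of interior entries.

Let $y\ne y'$ lie in $\Y$. By symmetry, assume that $d_0(y)$ is the smallest of
$d_0(y),d_1(y),d_0(y'),d_1(y')$. The loops of an optimal conformal representation
of $y'-y$ are available at $y$. By concavity their $0$-gains add up to at least
$d_0(y')-d_0(y)\ge0$. Apply Proposition \ref{pr:gain} to one of nonnegative gain,
say $\gamma$, and let $m$ be the resulting loop of length four. Then
$d_0(y+m)\ge0$. If $q$ of the four entries involved are interior, then
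$d_1(y)\ge q$ by \eqref{eq:slack}, and the $1$-gain of $m$ is at least $-q$. So
$y+m\in\Y$ by Proposition \ref{pr:proj}(a). Moreover $\gamma-m$ is a sum of four
closed walks of total length $\|\gamma\|+4$. The cost therefore drops, and
induction connects $y$ to $y'$.

It remains to lift a step from $y$ to $y+m$. Choose $x,x'\in\F$ over these tables
with $g=x'-x$ of least norm. Suppose a line $A$ of $g$ has entries of opposite
signs, say $(+,-)$. No line has signs $(-,+)$, since otherwise a move on these
two lines would bring $x$ closer to $x'$. Layer $0$ of $g$ sums to zero and line
sums are at least $-1$, so some line $A'$ of $g$ equals $(-1,0)$.

If $x$ is below its bound in the second cell of $A'$, add $(-1,1)$ on $A'$ and
$(1,-1)$ on $A$ to $x$. Otherwise $x'$ is positive in that cell, and we subtract
the same move from $x'$. In both cases $\|g\|$ decreases, a contradiction. Hence
$\|g\|=\|m\|=4$, and Proposition \ref{pr:proj}(b) completes the proof.
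\end{proof}

Next we show that Example \ref{ex:three} has the right order.

\begin{theorem}\label{th:three}
$n-1\le D(I,J,3)\le30n$.
\end{theorem}

Here we need a rounding result with no loss. For a two-way table $z$ with entries
in $[0,3]$ put
\[
\varphi(z)=\Bigl(\sum_{i,j}\min\{z_{ij},1\},\ \sum_{i,j}\min\{z_{ij},2\}\Bigr).
\]
Vectors are compared coordinatewise.

\begin{proposition}\label{pr:plane}
Let $z$ be a real $I\times J$ table with entries in $[0,3]$, integer margins and
$\nu$ non-integer entries. Let $v\in\Z^2$ satisfy $\varphi(z)\ge v$. Then there is
an integer table $u$ with entries in $[0,3]$ and the same margins such that
$\varphi(u)\ge v$ and $\|u-z\|\le\nu+4n$.
\end{proposition}

\begin{proof}
The real tables between $\lfloor z\rfloor$ and $\lceil z\rceil$ with the margins of
$z$ form a polytope on which $\varphi$ is affine. Its vertices are integer tables
within distance $\nu$ of $z$, and adjacent vertices differ by a loop. Maximizing
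$\varphi_2$ subject to $\varphi_1\ge v_1$, we find a vertex or a point of an edge
with $\varphi\ge v$. So it is enough to prove the following statement.

\medskip\noindent
$(*)$ \emph{Let $\gamma$ be a loop, and let $u$ and $u+\gamma$ be integer tables
with entries in $[0,3]$. Suppose a point of the segment from $\varphi(u)$ to
$\varphi(u+\gamma)$ is at least $v$. Then some integer table with entries in $[0,3]$
and the same margins has $\varphi\ge v$ and lies within distance $2(\|\gamma\|-2)$
of both $u$ and $u+\gamma$.}
\medskip

We use induction on $\|\gamma\|$. If an end of the segment is at least $v$ we are
done, since $\|\gamma\|\ge4$. Otherwise, after exchanging the two tables if
necessary and translating the plane, we have
\[
\varphi(u)=0,\qquad\varphi(u+\gamma)=d=(p,-q),\qquad q\ge1,\qquad 0<v_1<p .
\]
Call $\Lambda(X)=qX_1+pX_2$ the height of $X\in\R^2$. Then $\Lambda(d)=0$ and
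$\Lambda(v)\le0$. Put $\tau=1$ if $\gcd(p,q)=1$, and $\tau=0$ otherwise. Since
$0<v_1<p$, we have $\Lambda(v)\le-\tau$.

Write $\gamma=\sum_{a=0}^{r-1}(e_{i_aj_a}-e_{i_{a+1}j_a})$, with indices modulo $r$.
Raising an entry from $k-1$ to $k$ adds $\rho_k$ to $\varphi$, where
\[
\rho_1=(1,1)\ \ge\ \rho_2=(0,1)\ \ge\ \rho_3=(0,0).
\]
Let $k_a=u_{i_aj_a}+1$ and $l_a=u_{i_{a+1}j_a}$. Define $P_a$ for $a\in\Z$ by $P_0=0$
and $P_{a+1}-P_a=\rho_{k_a}-\rho_{l_a}$, so that $P_{a+r}=P_a+d$. Each step is $0$,
$\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. A step changes $X_1-X_2$ by at most one, so
$r\ge p+q\ge3$.

We claim that $|\Lambda(P_a)-\Lambda(P_{a'})|\le\tau$ for some
$a\not\equiv a'\pmod r$. Suppose not. Then the $P_a$ are distinct, and they form
a simple path $\Gamma$ along the edges of a triangulation of the plane with vertex
set $\Z^2$. As $\Gamma+d=\Gamma$, the complement of $\Gamma$ has an upper
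component $U$ and a lower component. Choose $X\in\Z^2\setminus\Z d$ with
$\Lambda(X)=\tau$. By our assumption $\Gamma$ and $\Gamma+X$ have no common
vertex, so they are disjoint. The path $\Gamma+X$ has a point at least as high as
all of $\Gamma$, so it lies in $U$.

If $\tau=0$, the same reasoning puts $\Gamma+X$ in the lower component, a
contradiction. Let $\tau=1$. The complement of $U$ is connected and misses
$\Gamma+X$, so it lies below $\Gamma+X$. This means
$\overline U+X\subset U$, and hence $\Gamma+mX\subset U$ for all $m\ge1$. But
$\Z^2=\Z X+\Z d$, so the higher of two vertices of $\Gamma$ of different heights
lies in some such $\Gamma+mX$. This contradiction proves the claim.

Since $r\ge3$, we can choose the two indices with $2\le a'-a\le r-1$. The chord
$(i_a,j_{a'-1})$ splits $\gamma$ into two shorter loops, $\gamma=\gamma'+\gamma''$.
Here $\gamma'$ passes through the rows $i_a,\dots,i_{a'-1}$ and has $-1$ on the
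chord, while $\gamma''$ has $+1$ there. Let $k$ be the entry of $u$ on the chord,
and put $l=l_{a'-1}$ and $P=P_{a'}-P_a$.
\begin{itemize}
\item If $k\ge l$, then $u^\circ=u+\gamma'$ has entries in $[0,3]$, and
$\varphi(u^\circ)=P+\rho_l-\rho_k\ge P$.
\item If $k<l$, then $u^\circ=u+\gamma''$ has entries in $[0,3]$, and
$\varphi(u^\circ)=d-P-\rho_l+\rho_{k+1}\ge d-P$.
\end{itemize}
In both cases $\Lambda(\varphi(u^\circ))\ge-\tau\ge\Lambda(v)$. So the broken line
through $0,\varphi(u^\circ),d$ has height at least $\Lambda(v)$ everywhere. It has
a point with first coordinate $v_1$, and that point is at least $v$. Apply $(*)$
to the piece containing it. The distance bound follows from
$(\|\gamma'\|-2)+(\|\gamma''\|-2)=\|\gamma\|-2$, because a loop of length $\ell$ has
$\ell\le2(\ell-2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
Let $x,x'\in\F$ have projections $y,y'$ with $\|y-y'\|>20n$, and use
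\eqref{eq:dec}. The polytope
\[
\Bigl\{\lambda\in[0,1]^N:\ \sum_t\lambda_tw_t=0,\ \
\sum_t\lambda_t\|\pi\gamma_t\|=\tfrac12\|y-y'\|\Bigr\}
\]
contains $(1/2,\dots,1/2)$. Its equations have rank at most three, so it has a
vertex $\lambda$ with at most three non-integer coordinates. The array $x(\lambda)$
has all the prescribed margins and at most $6n$ non-integer cells.

Since the bounds are positive, there is an integer array $a$ with
$0\le a\le x(\lambda)\le a+1\le b$. The layer sums of $x(\lambda)-a$ are integers.
Let $v_1$ be the largest of them and $v_2$ the sum of the two largest. Then
$z=\pi(x(\lambda)-a)$ satisfies $\varphi(z)\ge v$. Take $u$ from Proposition
\ref{pr:plane}. By Proposition \ref{pr:proj}(a) with all bounds one, $u$ is the
projection of a zero-one array with the layer sums of $x(\lambda)-a$. Hence
$y''=u+\pi a$ lies in $\Y$. It is within $10n$ of $\pi x(\lambda)$, so by
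\eqref{eq:dist} it is at distance less than $\|y-y'\|$ from both $y$ and $y'$.
Proposition \ref{pr:proj}(c) gives $D(I,J,3)\le30n$. The lower bound is Example
\ref{ex:three}.
\end{proof}

The same arguments show how many layers are needed for the phenomenon found by
Liu \cite{Liu}.

\begin{corollary}
Let $K\le3$ and let the bounds be positive integers. If a real array between $0$
and $b$ has integer one-way margins, then some integer table between $0$ and $b$
has the same margins. For every $K\ge4$ this fails when $n$ is large, even with
all bounds equal to one.
\end{corollary}

\begin{proof}
For $K=3$, repeat the second paragraph of the last proof with the given array in
place of $x(\lambda)$. For $K<3$, append empty layers.

For $K\ge4$, take the block and the loop $\gamma$ of Proposition \ref{pr:block}
with $t=2$. Define $x$ as in the proof of Proposition \ref{pr:face}, with $b=1$ and
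$\gamma$ in place of $g$. Then $x+\gamma/2$ has integer margins. An integer table
$x'$ with these margins would agree with $x$ outside the tight cells and satisfy
$\omega(x'-x)=V$. This contradicts Proposition \ref{pr:block}(b).
\end{proof}

\section{Markov subbases for any fixed number of layers}\label{sec:upper}

We now show that the exponent in Theorem \ref{th:lower} is best possible.

\begin{theorem}\label{th:upper}
For every fixed $K\ge2$ we have $D(I,J,K)=O(n^{K-1})$.
\end{theorem}

For $K\ge4$ rounding without loss is impossible, as we have just seen. What we
need instead is a loss which does not depend on the size of the table.

\begin{proposition}\label{pr:round}
Let $z\in[0,1]^{I\times J}$ have integer row and column sums. Let
$\psi:\R^{I\times J}\to\R^m$ be linear, with $\|\psi(e_{ij})\|_\infty\le1$ for all
$i,j$. Then some zero-one table $u$ with the margins of $z$ satisfies
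\[
\|\psi(u)-\psi(z)\|_\infty\le20m^2(m+2).
\]
\end{proposition}

The proof uses three standard facts.
\begin{itemize}
\item \emph{Hobby--Rice theorem} \cite{HR}. Given $q$ integrable functions on an
interval, it can be cut into at most $q+1$ subintervals so that the union of
alternate ones carries half of each integral.
\item \emph{Mountain climbing theorem} \cite{Wh}. Let $F,G:[0,1]\to[0,1]$ be
continuous, piecewise linear and nowhere constant, and let both fix $0$ and $1$.
Then $F\circ\alpha=G\circ\beta$ for some continuous $\alpha,\beta:[0,1]\to[0,1]$
fixing $0$ and $1$.
\item \emph{Borsuk--Ulam theorem} \cite[Section 5.3]{Ma}. A continuous odd map to
$\R^m$ from an $(m-1)$-connected complex with a free involution has a zero.
\end{itemize}

\begin{proof}
Let $\mathcal U$ be the set of zero-one tables with the margins of $z$, and let
$A=\psi(\mathcal U)$. Distances in $\R^m$ are taken in the maximum norm. Put
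$\ell=m+2$ and $E_0=10m\ell$.

\emph{Step 1: midpoints suffice.} Suppose that the midpoint of any two points of
$A$ is within $E_0$ of $A$. We argue as in \cite{LSV}. A dyadic convex combination
of $a,a'\in A$ is the midpoint of $a$ or $a'$ and a combination with fewer binary
digits. By induction it is within $2E_0$ of $A$, and by continuity so is the whole
segment. It follows that a convex combination of $m+1$ points of $A$ is within
$2mE_0$ of $A$. By total unimodularity $z$ lies in the convex hull of $\mathcal U$,
so Carath\'eodory's theorem gives the proposition.

Fix $u,u'\in\mathcal U$, and write $u'-u=\gamma_1+\dots+\gamma_N$ with loops of
disjoint supports. A \emph{transfer} moves a one from one row to another inside a
column. Each loop is a cyclic sequence of transfers, each ending in the row where
the next begins. Any subset of these transfers can be applied to $u$, and the
result is a zero-one table with the right column sums.

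Give the rows distinct real heights, so that a row with a larger prescribed sum is
higher. Represent each transfer by an oriented unit segment, so that each loop
becomes an oriented circle. Extend the height to a function $H$ which is linear
on each segment. Spread the $\psi$-value of each transfer uniformly over its
segment. This defines $\psi(X)$ for every finite union $X$ of intervals of a
circle.

Call $X$ \emph{balanced} if it crosses almost every height as often upwards as
downwards. Equivalently, the initial points and the terminal points of its
intervals have the same multiset of heights. The complement of a balanced set in
its circle is balanced.

\emph{Step 2: balanced sets can be realized.} Choose in each circle a balanced
union $X_t$ of at most $\ell$ intervals, and suppose that all but at most $m$ of
these sets are empty or the whole circle. We claim that
$\psi(u)+\sum_t\psi(X_t)$ is within $E_0$ of $A$.

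At most $2m\ell$ segments are partly covered. Apply to $u$ all fully covered
transfers, and those partly covered transfers which go upwards. This causes an
error of at most $4m\ell$ in $\psi$. Let $\delta_i$ be the excess of the sum of row
$i$ over its prescribed value. In each exceptional circle the applied transfers
form at most $3\ell$ intervals, so $\|\delta\|\le6m\ell$. Starting from balanced
sets, we have only added upward crossings and removed downward ones. Hence
\begin{equation}\label{eq:major}
\sum_{i:\,H(i)>\tau}\delta_i\ge0\qquad\text{for every }\tau .
\end{equation}

If $\delta\ne0$, let $i$ be the highest row with $\delta_i\ne0$, and let $i'$ be the
highest row with $\delta_{i'}<0$. By \eqref{eq:major}, $\delta_i>0$ and
$H(i)>H(i')$. So row $i$ currently has more ones than row $i'$, and in some column
a one can be transferred from $i$ to $i'$. This preserves \eqref{eq:major}, lowers
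$\|\delta\|$ by two, and changes $\psi$ by at most two. After at most $3m\ell$ such
transfers we reach $\mathcal U$, with total error at most $10m\ell$.

\emph{Step 3: halving one circle.} Open circle $t$ at any point. Apply the
Hobby--Rice theorem to the $m$ densities of $\psi$ and to the derivatives of
$H,H^2,\dots,H^{m+1}$. There are at most $2m+2$ subintervals, so we get a union $X$
of at most $m+1$ intervals with $\psi(X)=\psi(\gamma_t)/2$. The derivatives have
integral zero over the circle, hence also over $X$. Thus the heights of the
initial points and of the terminal points of $X$ have the same first $m+1$ power
sums. By Newton's identities the two multisets are equal, and $X$ is balanced.

\emph{Step 4: an odd path for each circle.} Match each terminal point of $X$ with
an initial point of the same height. This joins the intervals of $X$ into closed
chains. On each chain, the mountain climbing theorem lets two points travel from a
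lowest point to a highest point, one on each side, always at equal heights. The
part between them grows continuously, though not monotonically, from nothing to
the whole chain. It is always balanced, and it has at most one more interval than
the chain.

Treating the chains one at a time and reversing time, we get balanced sets
$X(\theta)$, $0\le\theta\le1$, of at most $\ell$ intervals, with $X(0)=X$,
$X(1)=\emptyset$ and $\psi(X(\theta))$ continuous. For $-1\le\theta<0$ let
$X(\theta)$ be the complement of $X(-\theta)$. Then
\[
\Psi_t(\theta)=\psi(X(\theta))-\tfrac12\psi(\gamma_t)
\]
vanishes at $0$ by Step 3. It is therefore continuous and odd on $[-1,1]$. At
$\theta=\pm1$ the set $X(\theta)$ is empty or the whole circle.

\emph{Step 5: combining the circles.} We need $\theta\in[-1,1]^N$ with
$\sum_t\Psi_t(\theta_t)=0$ and at most $m$ coordinates different from $\pm1$. If
$N\le m$, take $\theta=0$. Otherwise the $m$-skeleton of the cube $[-1,1]^N$ is
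$(m-1)$-connected and does not contain $0$, so the Borsuk--Ulam theorem provides
$\theta$. By Step 2, the point $\psi(u)+\frac12\sum_t\psi(\gamma_t)$ is within $E_0$
of $A$. This point is the midpoint of $\psi(u)$ and $\psi(u')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $E$ be the bound in Proposition \ref{pr:round} for $m=2^K$, and put
\[
R=4KE,\qquad M=(2Kn+1)^{K-2}(2KR+1).
\]
We verify the hypothesis of Proposition \ref{pr:proj}(c) with
$\Delta=2nM=O(n^{K-1})$. Let $x,x'\in\F$ have projections $y,y'$ with
$\|y-y'\|>\Delta$. Then the decomposition \eqref{eq:dec} of $g=x'-x$ contains more
than $M$ lifted loops. Call $c\in\R^K$ \emph{normalized} if
$\max_kc_k-\min_kc_k=1$. For such $c$ and for $v\in W$ we have
$|c\cdot v|\le\|v\|/2$.

\emph{Case 1: some normalized $c$ has $|c\cdot w_t|\le R$ for all $t$.} Apply the
Steinitz lemma in $W$ with the norm $\max\{\|v\|_\infty/n,\ |c\cdot v|/R\}$. All
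partial sums $v$ then satisfy $\|v\|_\infty\le Kn$ and $|c\cdot v|\le KR$. There are
at most $M$ such integer points in $W$. To see this, choose one coordinate where
$c$ is largest and one where it is smallest, and fix the other $K-2$ coordinates.
At most $2KR+1$ choices remain.

So two of the partial sums which end with a lifted loop coincide. The terms between
them have $\sum w_t=0$, and they include some but not all of the lifted loops.
Adding these terms to $x$ gives a table of $\F$. By \eqref{eq:dist}, its projection
is the required $y''$.

\emph{Case 2: every normalized $c$ has $|c\cdot w_t|>R$ for some $t$.} By the
separation theorem,
\begin{equation}\label{eq:fat}
\{v\in W:\|v\|\le2R\}\subset\operatorname{conv}\{\pm w_1,\dots,\pm w_N\}.
\end{equation}
Also $\|w_t\|>2R$ for some $t$. That $\gamma_t$ is a lifted loop, so we can select
$2R$ lines on which $g$ is not zero. We use these lines to create slack in all the
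inequalities of Proposition \ref{pr:proj}(a) at once.

Let $\epsilon=1/(8K)$, and define an array $\eta$ supported on the selected lines.
On a cell with $g=0$, put $\eta=\epsilon$ if $x=0$ and $\eta=-\epsilon$ otherwise. In
each selected line, use one cell with $g\ne0$ to make the line sum of $\eta$ zero,
and put $\eta=0$ on the remaining cells. Then $\pi\eta=0$, $\|\eta\|_\infty\le1/8$ and
$\|w(\eta)\|\le R/2$. By \eqref{eq:fat} there are numbers $a_t$ with
\[
\sum_t|a_t|\le\tfrac14,\qquad\sum_ta_tw_t=-w(\eta).
\]
Put $\lambda_t=1/2+a_t$ and $z=\pi x(\lambda)$. The array $x(\lambda)+\eta$ has
projection $z$ and layer sums $s$.

Since $1/4\le\lambda_t\le3/4$, on every cell with $g\ne0$ the entry of $x(\lambda)$ is
at least $1/4$ away from both $0$ and $b$. Hence $x(\lambda)+\eta$ respects the
bounds, and on the selected lines it lies between $\epsilon$ and $b-\epsilon$. Let $S$
be a nonempty proper set of layers. In each selected line we can shift an amount
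$\epsilon$ from a layer outside $S$ to a layer in $S$. Therefore
\[
f_S(z)\ge s(S)+2R\epsilon=s(S)+E .
\]
By \eqref{eq:dist}, $z$ is within $\frac34\|y-y'\|$ of both $y$ and $y'$.

Since the bounds are positive, there is an integer table $z^0$ with
$0\le z^0\le z\le z^0+1\le\pi b$. On this unit cube the $2^K-2$ functions $f_S$ and
the distances to $y$ and to $y'$ are affine, with coefficients in $[-1,1]$.
Proposition \ref{pr:round} gives an integer table $y''$ in the cube, with the
prescribed row and column sums, at which all these functions are within $E$ of their
values at $z$. Then $y''\in\Y$ by Proposition \ref{pr:proj}(a). Its distance to $y$
and to $y'$ is at most $\frac34\|y-y'\|+E$. This is less than $\|y-y'\|$, because
$\Delta>4E$.
\end{proof}

Theorem \ref{th:lower} cannot hold for bounds equal to one, since two zero-one
$n\times n\times K$ tables differ by a move of degree at most $Kn^2/2$. Example
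\ref{ex:three} still gives the lower bound $n-1$ in that case. This leaves the
following question.

\begin{problem}
For fixed $K\ge4$, what is the order of the least degree needed to connect all
fibers of zero-one $n\times n\times K$ tables under complete independence?
\end{problem}

\section{Discussions}

We have measured what positive bounds are worth for three-way tables under complete
independence. If one factor is binary, moves of degree two suffice, as they do for
two-way tables. If one factor has three levels, moves of linear degree are necessary
and sufficient. For a fixed number $K\ge4$ of levels the necessary degree is
$\Theta(n^{K-1})$, against $\Theta(n^K)$ for the Universal Markov basis. So for this
model positivity of the bounds alone does not justify a random walk with small
moves.

These are worst-case statements. The fibers of Section \ref{sec:lower} have extreme
margins, which force many cells to be empty or full, and a particular data set may
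need much smaller moves. Our results concern connectivity only and give no estimate
of mixing times.

\end{document}
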